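# Memoryless Drifts for Fractional Diffusion Bridges: A Mimicking Theorem for Every Hurst Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a mimicking theorem for stochastic differential equations driven by fractional Brownian motion (fBM). Brownian generative models rely on the fact that a flow of densities can be reproduced by a drift that sees only the time and the current state. With fBM, the state is correlated with the future noise and the classical Fokker–Planck argument fails. Existing constructions therefore let the drift read the history of the path or auxiliary memory variables. We prove that the drift needs no memory. On the torus of dimension $d\ge2$, for every Hurst index, noise level and time horizon, every smooth positive flow of densities is exactly the marginal flow of $dX_t=b(t,X_t)\,dt+\sigma\,dB^H_t$, with $b$ smooth in space and integrable in time. We characterize the flows obtained in this way. In every dimension, we also show that a gradient drift is determined by its marginals, and that it exists when the noise or the horizon is small. Consequently, fractional Schrödinger bridges between smooth positive densities have memoryless samplers of their marginals in both time directions, and population snapshots cannot identify the Hurst index.

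## 1 Introduction

Score-based diffusion models [1] and bridge matching [2, 3] share one mechanism. They prescribe a flow of densities $(\rho_t)$ and reproduce it by a stochastic differential equation (SDE) whose drift is a function of time and state. For Brownian motion (BM), this rests on the mimicking theorem of Gyöngy [4], also called Markovian projection [5].

Recent work replaces BM by fBM in order to model roughness and long-range dependence [6, 7]. The Fractional Diffusion Bridge Models (FDBM) of Nobis et al. [7] approximate the noise by Ornstein–Uhlenbeck processes and define a Markovian projection on the enlarged state space. The resulting drift depends on the auxiliary variables. It is simulated only forward in time, because their terminal law depends on the unknown starting point. For exact fBM, the mimicking theorem of Hu, Ramanan and Salkeld [8] gives a drift that depends on the whole past trajectory.

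This leaves open whether memory in the noise forces memory in the drift. Given $(\rho_t)$, we ask for a function $b(t,x)$ such that

$$X_t=X_0+\int_0^t b(s,X_s)\,ds+\sigma B^H_t,\qquad X_0\sim\rho_0\ \text{ independent of }B^H, \tag{1}$$

satisfies $X_t\sim\rho_t$ for all $t$. To the best of our knowledge, no general existence or uniqueness result is available for $H\neq\frac12$. We work on the torus and contribute the following.

- For $d\ge2$, we prove that such a drift exists for every $H\in(0,1)$, every $\sigma>0$ and every horizon. Our condition on the flow is necessary and sufficient for a spatially smooth drift.
- For $d\ge1$, we prove that there is at most one gradient drift, and that there is one for small noise or short time.
- We cover standard fBM, Riemann–Liouville fBM and the Markov approximation used in FDBM by a single argument.
- We obtain forward and backward memoryless samplers for fractional bridges, and we determine what snapshots reveal about the drift and the noise.

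## 2 Background

**Mimicking with Brownian noise.** Let $v$ solve the continuity equation $\partial_t\rho+\operatorname{div}(\rho v)=0$. For $H=\frac12$, the Fokker–Planck equation shows that the marginals $\rho_t$ are produced by

$$b=v+\tfrac{\sigma^2}{2}\nabla\log\rho. \tag{2}$$

**Failure of the score formula.** Since $B^H_t$ has variance $t^{2H}$, one might replace $\frac12$ in (2) by $Ht^{2H-1}$. This fails already for the constant flow $\rho_t=\mathcal N(0,1)$ on $\mathbb R$ with $\sigma=1$. The solution is then $X_t=e^{-t^{2H}/2}(X_0+\int_0^te^{s^{2H}/2}dB^H_s)$, and expanding the exponentials gives

$$\operatorname{Var}X_t=1+\Big(\frac{\Gamma(2H+1)^2}{2\,\Gamma(4H+1)}-\frac14\Big)t^{4H}+O(t^{6H}).$$

The bracket vanishes only at $H=\frac12$. The spreading caused by the noise depends on the correlation between $X_t$ and the next increments, and this correlation depends on the entire earlier drift. Mimicking is therefore a nonlinear inverse problem with memory. Appendix C discusses related work.

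## 3 Fractional noise and flows of densities

### 3.1 Fractional noise

**Definition 1** (Fractional Brownian motion [9]). Let $B$ be a two-sided BM in $\mathbb R^d$ and $H\in(0,1)$. Standard (Type I) fBM is

$$B^H_t=c_H\int_0^t(t-r)^{H-\frac12}dB_r+c_H\int_{-\infty}^0\big((t-r)^{H-\frac12}-(-r)^{H-\frac12}\big)dB_r, \tag{3}$$

where $c_H$ gives each coordinate of $B_1^H$ unit variance. The first term alone is Riemann–Liouville (Type II) fBM.

We fix a horizon $T$ and use only the following properties of the noise.

**Assumption 1.** $N$ is a continuous centered Gaussian process on $[0,T+1]$ with i.i.d. coordinates and $N_0=0$. Let $\mathcal H_s$ be the closed linear span of the coordinates of $N_r$, $r\le s$, and let $D(s,t)=\mathbb E(N^1_t-N^1_s)^2$. There are $H\in(0,1)$ and $c,C>0$ such that:

- **(N1)** For $Z\in\mathcal H_s$, the map $t\mapsto\mathbb E[ZN^1_t]$ is smooth for $t>s$, and
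$$\|N^1_t-Z\|_{L^2}\ge c(t-s)^H,\qquad|\partial_t\mathbb E[ZN^1_t]|\le C(t-s)^{H-1}\|Z\|_{L^2}.$$
- **(N2)** $D(s,\cdot)$ is $C^1$ for $t>s$, and $|\partial_t(D(s,t)-(t-s)^{2H})|\le C(t-s)^Ht^{H-1}$.
- **(N3)** If $\varphi\in C_c^\infty((0,T+1))$ is supported in an interval of length $\delta$, then some $Z_\varphi$ in the closed span of $N^1$ satisfies $\mathbb E[Z_\varphi N^1_t]=\int_0^t\varphi$ and $\|Z_\varphi\|_{L^2}\le C\delta^{2-H}\|\varphi'\|_\infty$.

**Proposition 2.** Type I and Type II fBM satisfy Assumption 1. So does the Markov-approximate fBM $\sum_k\omega_k\int_0^te^{-\gamma_k(t-r)}dB_r$ of [7, 10], with index $\frac12$, after division by $\sum_k\omega_k$, provided this sum is nonzero.

### 3.2 Regular flows and drifts

**Definition 3.** Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$.

- A flow $(\rho_t)_{t\in[0,T]}$ of probability densities is *regular* if it is strictly positive and lies in $W^{1,1}([0,T];C^k(\mathbb T^d))$ for every $k$.
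- A drift is *regular* if it lies in $L^1([0,T];C^k(\mathbb T^d;\mathbb R^d))$ for every $k$.
- A drift $b$ *mimics* $\rho$ if the solution of (1), with $N$ in place of $B^H$, has law $\rho_t$ for every $t$.

For $b\in L^1([0,T];C^1)$, equation (1) has a unique solution for every continuous noise path. In particular, all solutions below are strong.

## 4 A mimicking theorem for fractional noise

Let $N$ satisfy Assumption 1 and let $\sigma>0$. All proofs are in Appendix B.

**Theorem 4** (Memoryless mimicking). Let $d\ge2$ and let $\rho_0$ be smooth and strictly positive. A flow of densities starting at $\rho_0$ is mimicked by a regular drift if and only if it is regular. The drift can be chosen to be a gradient outside finitely many time intervals of arbitrarily small total length.

**Theorem 5** (Gradient drifts). Let $d\ge1$ and let $\rho$ be a regular flow.

1. Two drifts in $L^1([0,T];C^4)$ that mimic $\rho$ and differ by a gradient are equal almost everywhere.
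2. There is $\varsigma_0>0$, depending only on $\rho$ and $N$, such that a regular gradient drift mimics $\rho$ on $[0,T_0]$ whenever $T_0\le T$ and $\sigma T_0^H\le\varsigma_0$.

**The drift as a Lagrange multiplier.** Put $W=\sigma N$, and let $m_t$ be the density of $X_t$ given the noise. We must solve

$$\partial_tm+\operatorname{div}\big((b+\dot W)m\big)=0,\qquad\mathbb E\,m_t=\rho_t. \tag{4}$$

At spatial frequency $k$, the leading response of $\mathbb E\,m$ to the drift is a convolution in time with $\exp(-\frac12\sigma^2|k|^2t^{2H})$. This kernel is the characteristic function of a symmetric $2H$-stable law. Stable densities are positive, so the convolution can be inverted for every $H$. This solves (4) as long as the position carries little information about the upcoming noise.

**Erasing the memory.** Over time the position acquires such information, and the local argument stops. We then stir the torus rapidly with a flow that preserves $\rho_t$. The marginals do not change, but the dependence of $m_t$ on the past noise moves to a very fine spatial scale. Shortly afterwards, a component of the noise that is independent of all later increments averages that scale out. The local argument then restarts with the same lifespan, and finitely many repetitions reach time $T$.

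## 5 Applications

**Fractional bridges in both directions.** Let $T=1$ and let $N$ be one of the processes in Proposition 2. A mixture of its bridges has the form

$$X_t=X_0+a(t)Y+\sigma\big(N_t-a(t)N_1\big),\qquad a(t)=\mathbb E[N^1_tN^1_1]/\mathbb E(N^1_1)^2,$$

where the starting point and displacement $(X_0,Y)\in\mathbb T^d\times\mathbb R^d$ are independent of $N$. We call the mixture *smooth* if $(X_0,Y)$ has a smooth positive density $\pi$ that decays rapidly in $y$ together with all its derivatives.

The Schrödinger bridge between smooth positive densities $\Pi_0,\Pi_1$ is an example. Its density $\pi(x,y)$ is a Gaussian in $y$ multiplied by $f(x)g(x+y)$ [11], and the Schrödinger system makes $f$ and $g$ smooth and positive.

**Corollary 6.** Let $d\ge2$ and let $\rho_t$ be the marginals of a smooth bridge mixture. Then $(\rho_t)$ and $(\rho_{1-t})$ are both mimicked by regular drifts.

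*Proof.* The density $\rho_t$ is the convolution of $\int\pi(\cdot-a(t)y,y)\,dy$ with a Gaussian of variance $\sigma^2\operatorname{Var}(N^1_t-a(t)N^1_1)$. Both $a$ and this variance are absolutely continuous in $t$. Hence the flow and its reversal are regular, and Theorem 4 applies. ∎

The backward sampler starts from a sample of $\Pi_1$ and fresh noise, with no auxiliary variables to initialize.

**Inference from snapshots.** For Brownian noise of known variance, the marginals determine a gradient drift. This underlies the theory of trajectory inference of Lavenant et al. [12]. Theorems 4 and 5 immediately give the fractional counterpart and its limit.

**Corollary 7.** Let $\rho_0$ be smooth and positive. For known $(H,\sigma)$, the marginals of (1) determine a regular gradient drift, and hence the law of the trajectories. For $d\ge2$, the set of marginal flows generated by regular drifts is the same for all $H\in(0,1)$ and $\sigma>0$.

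Thus, with a freely chosen time-dependent drift, no amount of unpaired snapshot data can distinguish fractional from Brownian noise.

## 6 Conclusion

On tori of dimension at least two, a drift that reads only the present reproduces every regular flow exactly under fractional noise, however strong the noise or its memory.

**Challenges and limitations.** Unlike Gyöngy's theorem, our results require smooth positive marginals and a compact state space. Global existence at large noise remains open for $d=1$, and for gradient drifts in any dimension. The stirring construction gives no practical bound on the drift and no regression loss for learning it. Finally, we match marginals and make no claim about couplings or about the convergence of iterative Markovian fitting.

## Appendix A. Notational conventions

**Noise and flows.** We write $W=\sigma N$, $W_{s,t}=W_t-W_s$, and $\mathcal F_t$ for the $\sigma$-field generated by $\mathcal H_t$. The probability space also carries a standard normal variable $\Xi'$ independent of $N$. Convolution with $\mathcal N(0,\Sigma)$ is denoted by $G_\Sigma$.

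Drifts are always deterministic. The random flow of (1) is $\Phi_{s,t}$, and $m_t=(\Phi_{0,t})_\#\rho_0$. Thus $X_t$ has density $\mathbb E\,m_t$.

**Norms.** Let $\Delta_{-1}f$ be the spatial mean of $f$. For $j\ge0$, let $\Delta_j$ be the smooth Littlewood–Paley blocks [13], with spectrum in $A_j=\{2^{j-1}\le|k|\le2^{j+1}\}$. For a possibly random function $f$ and an integer $\alpha\ge0$, put

$$\|f\|=\big(\mathbb E\sup_x|f(x)|^2\big)^{1/2},\qquad|f|_\alpha=\sum_{j\ge-1}2^{\alpha j}\|\Delta_jf\|.$$

The norm $|f|_\alpha$ controls the $L^2(\Omega;C^\alpha)$ norm, and conditional expectations do not increase it. Splitting into low and high frequencies gives the following fact.

**(F)** A family that is bounded in $L^2(\Omega;C^{\alpha+1})$, and whose Fourier coefficients converge in $L^2(\Omega)$, converges in $|\cdot|_\alpha$.

We write $\mathcal D_\alpha$ for the drifts with $\int|b_t|_{1+\alpha}\,dt<\infty$.

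**Gradient correction.** Fix a regular flow $\rho$. For $g$ with zero spatial mean, let $\mathcal Ag=\nabla\phi$, where $-\operatorname{div}(\rho_t\nabla\phi)=g$. This is a pseudodifferential operator of order $-1$, uniformly in $t$. It therefore maps the Hölder–Zygmund space of any real order $s$ to that of order $s+1$ [14]. Hence, for every $L$,

$$2^j\|\Delta_j\mathcal Ag\|\le C_L\sum_k2^{-L|j-k|}\|\Delta_kg\|. \tag{5}$$

A *base field* is a regular drift $v$ with $\partial_t\rho+\operatorname{div}(\rho v)=0$. One example is the gradient $v^0=\mathcal A\partial_t\rho$.

## Appendix B. Mathematical framework

### B.1 Proof of Proposition 2

For either type of fBM, split $N_t$ into its integrals against $B$ before and after time $s$. The second part is independent of $\mathcal H_s$ and has norm $c(t-s)^H$. The first is smooth in $t>s$ as an $L^2$-valued map. Its derivative has norm at most $C(\int_{t-s}^\infty r^{2H-3}dr)^{1/2}=C(t-s)^{H-1}$. This proves (N1).

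Condition (N2) is trivial for Type I. Let $\bar N$ be the second term of (3). For Type II, independence gives $D(s,t)=(t-s)^{2H}-\mathbb E(\bar N^1_t-\bar N^1_s)^2$. Now use $\|\bar N^1_t-\bar N^1_s\|_{L^2}\le(t-s)^H$ and $\|\partial_t\bar N^1_t\|_{L^2}\le Ct^{H-1}$.

For (N3), let $k=I_+^{1/2-H}\varphi$ be the left-sided fractional integral or derivative of $\varphi$. It vanishes on $(-\infty,0]$ and satisfies $I_+^{H+1/2}k=\int_0^\cdot\varphi$. Splitting the following integral at $|\omega|=1/\delta$ gives

$$\|k\|_{L^2}^2=C\int|\omega|^{2H-1}|\hat\varphi(\omega)|^2d\omega\le C\delta^{4-2H}\|\varphi'\|_\infty^2.$$

Take for $Z_\varphi$ the appropriate constant multiple of $\int k\,dB^1$, projected onto the span of $N^1$.

The normalized Markov approximation is $\int_0^tK(t-r)dB_r$, with $K$ smooth and $K(0)=1$. The same splitting gives (N1) with $H=\frac12$. Direct differentiation gives $\partial_tD(s,t)=1+O(t-s)$, hence (N2). For (N3), solve the Volterra equation $k+K'*k=\varphi$ on $[0,T+1]$; its solution satisfies $\|k\|_{L^2}\le C\|\varphi\|_{L^2}$. ∎

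### B.2 Pathwise transport estimates

A *window* is an interval $I=[t_0,t_1]\subset[0,T]$. We say that $n$ solves

$$\partial_tn+\operatorname{div}\big((b+\dot W)n\big)=F \tag{6}$$

on $I$ if $n_t=(\Phi_{t_0,t})_\#n_{t_0}+\int_{t_0}^t(\Phi_{s,t})_\#F_s\,ds$. After translation by $W_t$, this is an ordinary continuity equation.

Define the commutator $\mathcal C_j(b,n)=\Delta_j\operatorname{div}(bn)-b\cdot\nabla\Delta_jn$. For a finite family of solutions $n^i$ with sources $F^i$, put

$$\nu_j(t)=\sum_i\sup_{t_0\le s\le t}\|\Delta_jn^i_s\|,\qquad c_j(t)=\sum_i\big(\|\mathcal C_j(b_t,n^i_t)\|+\|\nabla b_t\|\,\|\Delta_jn^i_t\|\big).$$

**Lemma 8.** There are numbers $\Gamma_{jkl}\ge0$ such that

$$c_j(t)\le\sum_{k,l}\Gamma_{jkl}\,2^k\|\Delta_kb_t\|\,\nu_l(t),\qquad\sum_j2^{\alpha j}\Gamma_{jkl}\le C_\alpha(2^{\alpha k}+2^{\alpha l}). \tag{7}$$

Moreover,

$$\Delta_jn_t(\Phi_{t_0,t}x)=\Delta_jn_{t_0}(x)+\int_{t_0}^t\big(\Delta_jF_s-\mathcal C_j(b_s,n_s)\big)(\Phi_{t_0,s}x)\,ds, \tag{8}$$

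$$\nu_j(t)\le\nu_j(t_0)+\int_{t_0}^t\Big(c_j+\sum_i\|\Delta_jF^i\|\Big)ds. \tag{9}$$

If $b\in\mathcal D_\alpha$, then $\sum_j2^{\alpha j}\nu_j(t_1)\le C\sum_i(|n^i_{t_0}|_\alpha+\int_I|F^i|_\alpha)$, where $C$ depends only on $d$, $\alpha$ and a bound for $\int_I|b|_{1+\alpha}$.

*Proof.* Consider $\mathcal C_j(\Delta_kb,\Delta_ln)$.

If $k\ge l-3$, its first term vanishes for $j>k+C$ and is at most $C2^j\|\Delta_kb\|\|\Delta_ln\|$. Its second term vanishes for $|j-l|>1$ and is at most $C2^l\|\Delta_kb\|\|\Delta_ln\|$.

If $k<l-3$, it vanishes for $|j-l|>3$. With $\psi_j$ the kernel of $\Delta_j$, it equals

$$\int\nabla\psi_j(x-y)\cdot\big(\Delta_kb(y)-\Delta_kb(x)\big)\Delta_ln(y)\,dy,$$

which is at most $C2^k\|\Delta_kb\|\|\Delta_ln\|$. Together with $\|\nabla b\|\le C|b|_1$, this proves (7).

Applying $\Delta_j$ to (6) and following the flow gives (8), and hence (9). The last bound follows from Gronwall's inequality. One proves it first with the frequencies of the drift, data and sources truncated, and then removes the truncation by Fatou's lemma. ∎

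In particular, if $b\in\mathcal D_2$, then $|m_t|_2$ is bounded and, by (F), $t\mapsto m_t$ is continuous in $|\cdot|_1$.

### B.3 Dependence on the upcoming noise

Let $\mathcal H_I$ be the closed span of the increments of $N$ in $I$. Let $P_I$ be the projection onto it, and $\mathcal W_I$ the $\sigma$-field it generates.

**Definition 9.** A $\sigma$-field is *admissible* for $I=[t_0,t_1]$ if it is generated by a space $\mathcal H^0\in\{\{0\},\mathcal H_{t_0}\}$ and a standard normal variable $\Xi$, jointly Gaussian with $N$, such that:

- the projection of $\Xi$ onto the closure of $\mathcal H^0+\mathcal H_I$ has norm at most $\frac12$;
- $|\partial_t\mathbb E[\Xi N_t]|\le|I|^{H-1}$ on $I$.

A random function is *$s$-adapted* if it is measurable with respect to an admissible $\sigma$-field and the increments of $N$ in $[t_0,s]$.

A *representation* of a random function $n$ on $I$ is a finite family $(n^i)$, each member measurable with respect to its own admissible $\sigma$-field, such that $\sum_i\mathbb E[n^i|\mathcal W_I]=\mathbb E[n|\mathcal W_I]$. Its *$\alpha$-size* is $\sum_i|n^i|_\alpha$.

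Every $\mathcal F_{t_0}$-measurable function represents itself, with $\Xi=\Xi'$. Equation (6) is linear, and its flow on $I$ is $\mathcal W_I$-measurable. Hence replacing a datum by a representation does not change the expectation of the solution.

Call a random function *simple before $t_*$* if it is a finite sum $\sum_i\zeta_if_i$ of the following form. Each $f_i$ is a deterministic trigonometric polynomial. Each $\zeta_i=\mathrm{He}_{q_i}(Z_i)$ is a Hermite polynomial of degree $q_i\ge1$ in a unit vector $Z_i\in\mathcal H_s$, for some $s<t_*$. By the Wiener chaos expansion, these functions are dense for $|\cdot|_\alpha$ among the centered $\mathcal F_{t_*}$-measurable functions of finite norm.

**Lemma 10.** Let $\zeta=\mathrm{He}_q(Z)$ be as above and let $A\ge1$. For every window $I$ in a sufficiently small neighborhood of $t_*$, there is $\zeta'$, measurable with respect to an admissible $\sigma$-field, with

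$$\mathbb E[\zeta'|\mathcal W_I]=\mathbb E[\zeta|\mathcal W_I],\qquad\|\zeta'\|_{L^2}\le\|\zeta\|_{L^2}/A.$$

Consequently, a centered $\mathcal F_{t_0}$-measurable $n$ with $|n|_\alpha<\infty$ has representations on $[t_0,t_0+\delta]$ whose $\alpha$-size tends to zero with $\delta$.

*Proof.* By (N1), $\partial_t\mathbb E[ZN_t]$ is smooth near $t_*$. Multiply it by a cutoff at scale $\delta$ that equals one on $[t_*-\delta,t_*+\delta]$, and apply (N3) to each coordinate. This gives a variable of norm $O(\delta^{1-H})$ whose covariances with the increments in that interval equal those of $Z$. Thus $\|P_IZ\|_{L^2}=O(\delta^{1-H})$ for windows inside it.

For small $\delta$, the variable

$$\Xi=AP_IZ+(1-A^2\|P_IZ\|_{L^2}^2)^{1/2}\,\Xi'$$

is therefore admissible with $\mathcal H^0=\{0\}$. Here we use that $\partial_t\mathbb E[\Xi N_t]=A\,\partial_t\mathbb E[ZN_t]$ stays bounded on $I$.

Since $P_I\Xi=AP_IZ$, the generating function of the Hermite polynomials gives $\mathbb E[\mathrm{He}_q(\Xi)|\mathcal W_I]=A^q\,\mathbb E[\mathrm{He}_q(Z)|\mathcal W_I]$. Take $\zeta'=A^{-q}\mathrm{He}_q(\Xi)$. For the last assertion, approximate $n$ by a simple function and let the remainder represent itself. ∎

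### B.4 Inverting the response to the drift

For $j\ge0$ and a function $R$ on $\mathbb R^d$, define

$$[R]_j=\sup_y\frac{|R(y)|}{1+2^j|y|},\qquad a_j=(\sigma2^j)^{1/H},\qquad K_j(\tau)=a_j(a_j\tau)^{H-1}e^{-c(a_j\tau)^{2H}}.$$

The constant $c>0$ may be decreased finitely many times. The integral of $K_j$ does not depend on $j$ or $\sigma$. No constant in this subsection depends on $j$, $\sigma$ or the window.

On trigonometric polynomials with spectrum in $A_j$, a Fourier multiplier $\mu(2^{-j}k)$ has operator norm for $[\cdot]_j$ at most $C\|\mu\|_{C^{d+2}(\frac14\le|\xi|\le4)}$. Indeed, after a cutoff and rescaling, its kernel is bounded by that norm times $C(1+|y|)^{-d-2}$.

**Lemma 11.** Let $R$ be an $s$-adapted trigonometric polynomial with spectrum in $A_j$, and put $\bar R_t=\mathbb E\,R(\cdot-W_{s,t})$. Then $\bar R_t$ is absolutely continuous on $[s,t_1]$, and

$$[\partial_t\bar R_t]_j+a_j[\bar R_t]_j\le CK_j(t-s)\,\big\|[R]_j\big\|_{L^2}.$$

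*Proof.* Put $\tau=t-s$ and $r=a_j\tau$. Let $\mathcal K$ be the Gaussian space spanned by $\mathcal H^0$, $\Xi$ and the increments in $[t_0,s]$. Given $\mathcal K$, the increment $W_{s,t}$ has law $\mathcal N(\mu_t,\Sigma_t)$.

The first admissibility condition gives

$$\|Z+a\Xi\|_{L^2}^2\ge\tfrac34\max(\|Z\|_{L^2}^2,a^2)\qquad\text{for }Z\in\mathcal H^0+\mathcal H_I.$$

Together with (N1), (N2) and the second admissibility condition, this yields

$$c\sigma^2\tau^{2H}\le\Sigma_t\le C\sigma^2\tau^{2H},\qquad\|\mu_t\|_{L^2}\le C\sigma\tau^H,\qquad\|\dot\mu_t\|_{L^2}\le C\sigma\tau^{H-1}.$$

Since $\Sigma_t=\sigma^2D(s,t)\,\mathrm{Id}-\operatorname{Cov}\mu_t$, we also have $|\dot\Sigma_t|\le C\sigma^2\tau^{2H-1}$.

Now $\bar R_t=\mathbb E[(G_{\Sigma_t}R)(\cdot-\mu_t)]$, and differentiating in $t$ inserts the operator $\frac12\dot\Sigma_t:\nabla^2-\dot\mu_t\cdot\nabla$. The multiplier bound gives $[\nabla^lG_{\Sigma_t}R]_j\le C2^{jl}e^{-cr^{2H}}[R]_j$ for $l\le2$. Translation by $\mu_t$ costs a factor $1+2^j|\mu_t|$. By Cauchy–Schwarz and Gaussian moment bounds, the left side is at most

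$$Ca_j(1+r^H)(r^{2H-1}+r^{H-1}+1)e^{-cr^{2H}}\big\|[R]_j\big\|_{L^2}.$$

Decreasing $c$ proves the claim. ∎

The next lemma uses Wiener's lemma in the following form. Let $\mathfrak B=C^{d+2}([\frac14,4])$ and $u\in L^1(\mathbb R_+;\mathfrak B)$. Then $\delta_0+u$ is invertible in the convolution algebra $\mathbb C\delta_0\oplus L^1(\mathbb R_+;\mathfrak B)$ if and only if

$$1+\int_0^\infty e^{-zr}u(r)(\xi)\,dr\ne0\qquad\text{for all }\operatorname{Re}z\ge0,\ \xi\in[\tfrac14,4].$$

This is Gelfand's criterion [15]: the characters of the algebra are these evaluations and the coefficient of $\delta_0$.

**Lemma 12.** Let $\kappa\ge0$. Let $g_t,f_t$ have spectrum in $A_j$, with $g$ integrable in time, $f$ absolutely continuous and $f_{t_0}=0$. Suppose that

$$\kappa g_t+\int_{t_0}^tG_{\sigma^2(t-s)^{2H}}g_s\,ds=f_t.$$

Then $[g]_j\le\mathsf M*[(\partial_t+a_j)f]_j$ almost everywhere. Here $\mathsf M$ is a positive measure on $[0,\infty)$ that does not depend on $f$ or $g$, and whose mass is bounded uniformly in $\kappa$, $j$ and $\sigma$.

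*Proof.* Rescale time by $a_j$ and frequency by $2^j$. This replaces $\kappa$ by $\kappa a_j$, which we call $\kappa$ again. Put $E(r)(\xi)=\exp(-\xi^2r^{2H}/2)$ and $u=E'+E\in L^1(\mathbb R_+;\mathfrak B)$. Put also $p_\kappa(r)=\kappa^{-1}e^{-(1+1/\kappa)r}$ and $p_0=\delta_0$.

If $\kappa>0$, the equation shows that $g$ is absolutely continuous with $g_{t_0}=0$. For any $\kappa\geq0$, applying $\partial_t+1$ and convolving with $p_\kappa$ therefore gives

$$(\delta_0+p_\kappa*u)*g=p_\kappa*(\partial_t+1)f.$$

The Laplace transform of $\delta_0+p_\kappa*u$ is

$$\frac{(z+1)\big(\kappa+\hat E(z,\xi)\big)}{\kappa(z+1)+1}.$$

On the imaginary axis, $\operatorname{Re}\hat E$ is $\pi$ times the density of a symmetric $2H$-stable law. This density is a scale mixture of Gaussians, so it is strictly positive. By the Poisson formula, $\operatorname{Re}\hat E>0$ on the whole closed half-plane. Hence $\delta_0+p_\kappa*u$ is invertible.

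The kernels $p_\kappa$ have mass $1/(1+\kappa)$ and form an approximate identity as $\kappa\to0$. Thus $\kappa\mapsto p_\kappa*u$ is continuous on the compact set $[0,\infty]$, with value zero at infinity. The inverses are therefore uniformly bounded, and the multiplier bound finishes the proof. ∎

For $\epsilon\in(0,\infty]$ and a function $x$ on $I$, let $\langle x\rangle_\epsilon$ be the supremum of $\int_J|x|$ over measurable $J\subset I$ with $|J|\le\epsilon$. For $\epsilon=\infty$ this is the $L^1$ norm. Convolution with a measure increases $\langle\cdot\rangle_\epsilon$ by at most a factor equal to its mass.

**Proposition 13.** Let $b\in\mathcal D_0$, and let $g$ be deterministic with $\int_I|g|_0<\infty$. Let $n^0$ solve (6) with source $g+F^0$, and let finitely many further $n^i$ solve (6) with sources $F^i$. Assume that each pair $(n^i_s,F^i_s)$ is $s$-adapted and that $|n^i_{t_0}|_0+\int_I|F^i|_0<\infty$. Suppose that

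$$\sum_i\mathbb E\,n^i_t+\kappa g_t=q_t,\qquad\sum_i\mathbb E\,n^i_{t_0}=q_{t_0}=0,$$

with $\kappa\ge0$ and $q$ absolutely continuous. Put $Q_j=\|\Delta_j\partial_tq\|+(a_j+2^j\|b\|)\|\Delta_jq\|$. Then, for $j\ge0$,

$$\big\langle\|\Delta_jg\|\big\rangle_\epsilon\le C\Big\langle K_j(\cdot-t_0)\,\nu_j(t_0)+Q_j+c_j+\sum_i\|\Delta_jF^i\|\Big\rangle_\epsilon. \tag{10}$$

The constant depends only on the noise $N$. The same bound holds on every $[t_0,t]\subset I$.

*Proof.* Let $\theta$ solve $\dot\theta_t=b(t,\theta_t)$. Put $\tilde g_s=\Delta_jg_s(\theta_s+\cdot)$ and

$$R^i_s=\Delta_j\Big(F^i_s-\operatorname{div}\big((b_s-b_s(\theta_s))n^i_s\big)\Big)(\theta_s+\cdot).$$

The function $R^i_s$ is $s$-adapted and has spectrum in $A_j$. Its divergence term equals $\mathcal C_j(b_s,n^i_s)+(b_s-b_s(\theta_s))\cdot\nabla\Delta_jn^i_s$. Hence

$$\sum_i\big\|[R^i_s]_j\big\|_{L^2}\le CS(s),\qquad S:=c_j+\sum_i\|\Delta_jF^i\|.$$

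Differentiate $\Delta_jn^i_s(\theta_s+y-W_{s,t})$ in $s$, integrate, sum over $i$ and take expectations. This gives

$$\begin{aligned}\kappa\tilde g_t+\int_{t_0}^tG_{\sigma^2D(s,t)}\tilde g_s\,ds={}&\Delta_jq_t(\theta_t+\cdot)-\sum_i\mathbb E\,\Delta_jn^i_{t_0}(\theta_{t_0}+\cdot-W_{t_0,t})\\&-\sum_i\int_{t_0}^t\mathbb E\,R^i_s(\cdot-W_{s,t})\,ds.\end{aligned} \tag{11}$$

The right side vanishes at $t_0$. By Lemma 11, its image under $\partial_t+a_j$ has $[\cdot]_j$ norm at most

$$Y:=C\big(Q_j+K_j(\cdot-t_0)\nu_j(t_0)+S+K_j*S\big).$$

We next replace $D(s,t)$ by $\tau^{2H}$, where $\tau=t-s$. By (N2), the relative errors in $D$ and in $\partial_tD$ are $O((\tau/t)^{1-H})$. Moreover, $\tau/t\le(1+a_j\tau)/(1+a_j(t-t_0))$. The multiplier bound therefore shows that $(\partial_t+a_j)(G_{\sigma^2D(s,t)}-G_{\sigma^2\tau^{2H}})$ has norm at most $\omega(t)K_j(\tau)$, where

$$\omega(t)=C(1+a_j(t-t_0))^{H-1}.$$

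Apply Lemma 12, evaluate at $y=0$, and take the supremum over a countable dense set of trajectories $\theta$. For $x(t)=\|\Delta_jg_t\|$ we obtain

$$x\le\mathsf M*\big(Y+\omega\,(K_j*x)\big).$$

Multiply by $e^{-La_j(t-t_0)}$. For a large constant $L$, the kernel $e^{-La_j\tau}K_j(\tau)$ has small mass, so the last term can be absorbed. Thus the restriction $x'$ of $x$ to $\{a_j(t-t_0)\le L'\}$ satisfies $\langle x'\rangle_\epsilon\le Ce^{LL'}\langle Y\rangle_\epsilon$ for any $L'$. Returning to the unweighted inequality, we get

$$\langle x\rangle_\epsilon\le C\langle Y\rangle_\epsilon+C\langle x'\rangle_\epsilon+C(L')^{H-1}\langle x\rangle_\epsilon.$$

A large constant $L'$ gives (10). ∎

### B.5 Local existence, uniqueness and regularity

**Proposition 14.** For each integer $\gamma\ge2$ there is $C_*\ge1$, depending only on $\gamma$, $\rho$ and $N$, with the following property.

Suppose a drift on $[0,t_0]$ gives $\mathbb E\,m_{t_0}=\rho_{t_0}$ and $|m_{t_0}|_\gamma<\infty$. Let $v$ be a base field on $I=[t_0,t_1]$, and put $V_\alpha=\int_I|v|_{1+\alpha}$ and $\varsigma=\sigma|I|^H$. Suppose that $m_{t_0}-\rho_{t_0}$ has a representation on $I$ with $\alpha$-sizes $\eta_\alpha$, where $\eta_\gamma<\infty$ and

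$$C_*e^{C_*V_0}(\eta_0+\varsigma)\le1. \tag{12}$$

Then some drift $b=v+\mathcal Ag$ on $I$ gives $\mathbb E\,m_t=\rho_t$ for all $t\in I$, and

$$\int_I|g|_0\le C_*e^{C_*V_0}(\eta_0+\varsigma),\qquad\int_I|g|_\gamma\le C_*e^{C_*V_0}(1+\eta_\gamma+V_\gamma). \tag{13}$$

*Proof.* **Step 1: penalization.** For $\kappa>0$, consider the McKean–Vlasov problem

$$b=v+\mathcal Ag,\qquad\kappa g=\rho-\mathbb E\,m.$$

On a short interval, Lemma 8 shows that $g\mapsto\kappa^{-1}(\rho-\mathbb E\,m)$ preserves a ball of mean-zero functions in the norm $\sup_t|g_t|_\gamma$. If $b,b'$ are two drifts with densities $m,m'$, then $m-m'$ solves (6) with source $-\operatorname{div}((b-b')m')$. The $|\cdot|_0$ norm of this source is at most $C|g-g'|_0|m'|_1$. So the map is a contraction for $\sup_t|g_t|_0$ on a shorter interval.

This gives a local solution. By Lemma 8, it continues as long as $\int|g|_\gamma$ stays bounded.

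**Step 2: estimates uniform in $\kappa$.** Put $\tilde\rho_t=\rho_t(\cdot-W_{t_0,t})$. Since $\partial_t\rho+\operatorname{div}(\rho b)=-g$, the difference $m-\tilde\rho$ solves (6) with source $g+F$, where

$$F=\partial_t\rho-(\partial_t\rho)(\cdot-W_{t_0,t})+\operatorname{div}\big(b(\rho-\tilde\rho)\big).$$

Let $n^0$ have this source and zero initial value. Let the other $n^i$ have no source and start from the members of the representation. Proposition 13 then applies with

$$q_t=\rho_t-\mathbb E\,\tilde\rho_t=\rho_t-G_{\sigma^2D(t_0,t)}\rho_t.$$

For every $k$, Taylor's formula and (N2) give

$$\|\rho-\tilde\rho\|_{L^2(\Omega;C^k)}\le C_k\varsigma,\qquad\|q\|_{C^k}\le C_k\varsigma^2,$$

$$\|\partial_tq\|_{C^k}\le C_k\big(\sigma^2(t-t_0)^{2H-1}+\varsigma^2\|\partial_t\rho\|_{C^{k+2}}\big).$$

The first difference in $F$ has $L^2(\Omega;C^k)$ norm at most $C_k\varsigma\|\partial_t\rho\|_{C^{k+1}}$. Also $a_j|I|=(\varsigma2^j)^{1/H}$ and $\varsigma\le1$. We may therefore enlarge $\Gamma$, keeping (7) for $\alpha\in\{0,\gamma\}$, so that

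$$Q_j+\|\Delta_jF\|\le2^{-(\gamma+1)j}\Upsilon(t)+\varsigma\sum_k\Gamma_{jk0}\,2^k\|\Delta_kb\|. \tag{14}$$

Here $\Upsilon$ is independent of $\kappa$, and $\int_I\Upsilon\le C\varsigma$.

Put $\mathcal E_\alpha(t)=\sum_j2^{\alpha j}\nu_j(t)+\int_{t_0}^t|g|_\alpha$. Combining (7), (9), (14) and (10) with $\epsilon=\infty$ gives, for $\alpha\in\{0,\gamma\}$,

$$\mathcal E_\alpha(t)\le C(\eta_\alpha+\varsigma)+C\int_{t_0}^t\Big(|b|_1\,\mathcal E_\alpha+|b|_{1+\alpha}(\mathcal E_0+\varsigma)\Big)ds. \tag{15}$$

By (5), $|b|_{1+\alpha}\le|v|_{1+\alpha}+C|g|_\alpha$. As long as $\int|g|_0\le1$, Gronwall's inequality gives

$$\mathcal E_0+\varsigma\le Ce^{CV_0}(\eta_0+\varsigma).$$

For large $C_*$, condition (12) makes this smaller than any prescribed constant. By continuity, the bound then holds on the whole interval of existence.

For $\alpha=\gamma$, the term $C(\mathcal E_0+\varsigma)\int|g|_\gamma$ in (15) can now be absorbed. Gronwall's inequality gives $\mathcal E_\gamma\le Ce^{CV_0}(1+\eta_\gamma+V_\gamma)$. The penalized solution therefore exists on all of $I$ and satisfies (13).

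**Step 3: the limit $\kappa\to0$.** Sum (10) over $j$, now with finite $\epsilon$, and use (7), (14) and (5). The contribution of $\mathcal Ag$ carries the small factor $\mathcal E_0(t_1)+\varsigma$ and is absorbed. This leaves

$$\sum_j\big\langle\|\Delta_jg\|\big\rangle_\epsilon\le C\sum_{j\ge0}\big\langle K_j(\cdot-t_0)\big\rangle_\epsilon\,\nu_j(t_0)+C\langle\Upsilon\rangle_\epsilon+C\sum_k2^k\big\langle\|\Delta_kv\|\big\rangle_\epsilon.$$

The right side is independent of $\kappa$ and tends to zero with $\epsilon$, by dominated convergence. Thus the penalized solutions $g^\kappa$ are uniformly integrable in time.

By the Dunford–Pettis theorem, all their Fourier coefficients converge weakly in $L^1(I)$ along a subsequence. The limit $g$ satisfies (13) by lower semicontinuity. The second bound in (13) controls the high frequencies uniformly. Hence, with $b=v+\mathcal Ag$,

$$\sup_{t\in I}\Big|\int_{t_0}^t(b^\kappa-b)(s,x_s)\,ds\Big|\to0$$

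for every continuous path $x$. Since $\int_I\|\nabla b^\kappa\|$ is bounded, Gronwall's inequality shows that the solutions of the SDE converge pathwise. Their densities are $\rho-\kappa g^\kappa$, which converge to $\rho$ in $L^1(I\times\mathbb T^d)$. Thus $\mathbb E\,m_t=\rho_t$ for almost every $t$, and for every $t$ by continuity. ∎

**Lemma 15.** Two drifts $b,b'\in\mathcal D_2$ that mimic $\rho$ and differ by a gradient are equal almost everywhere.

*Proof.* It suffices to show that agreement on $[0,t_0]$, with $t_0<T$, extends to a short window $I=[t_0,t_0+\delta]$. Write $b-b'=\mathcal Ag$. On $I$, the difference $m-m'$ has zero initial value and zero expectation. It solves (6) with source

$$g-\operatorname{div}\big((m'-\rho)\mathcal Ag\big).$$

Write $m'_t-\rho_t=(m_{t_0}-\rho_{t_0})+e_t$, where $\sup_I|e_t|_1\to0$ as $\delta\to0$. By Lemma 10, we may replace $m_{t_0}-\rho_{t_0}$ by a representation whose $1$-size tends to zero. This does not change the expectation of the solution.

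Proposition 13 now applies with $\kappa=0$, $q=0$ and $\sum_i\int_I|F^i|_0\le o(1)\int_I|g|_0$. Lemma 8 gives $\sum_j\nu_j\le C\int_I|g|_0$. Summing (10) and using (7), we obtain

$$\int_I|g|_0\le C\Big(o(1)+\int_I|b|_1\Big)\int_I|g|_0.$$

So $g=0$ on $I$ when $\delta$ is small. ∎

**Lemma 16.** If $b\in\mathcal D_2$ mimics $\rho$ and differs from a base field by a gradient, then $b$ is regular.

*Proof.* Fix $\gamma\ge2$, and let $t_*$ be the supremum of the times $t$ such that $b\in\mathcal D_\gamma$ on $[0,t]$. Proposition 14 at $t_0=0$ and Lemma 15 show that $t_*>0$.

Approximate $m_{t_*}-\rho_{t_*}$ in $|\cdot|_0$ by a function $n'$ that is simple before $t_*$. For $s<t_*$ close to $t_*$, the remainder $m_s-\rho_s-n'$ is $\mathcal F_s$-measurable, small in $|\cdot|_0$ and finite in $|\cdot|_\gamma$. Lemma 10 represents $n'$ with small size on $I=[s,\min(T,2t_*-s)]$.

Proposition 14 thus gives a mimicking drift in $\mathcal D_\gamma$ on $I$, and this drift equals $b$ by Lemma 15. Hence $t_*=T$ and $b\in\mathcal D_\gamma$ on $[0,T]$. ∎

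**Proof of Theorem 5.** Part 1 is Lemma 15. For part 2, apply Proposition 14 with $\gamma=2$, $t_0=0$, $v=v^0$ and $\eta_0=\eta_2=0$. Then apply Lemma 16 on $[0,T_0]$. ∎

### B.6 Erasing the memory by stirring

**Proposition 17.** Let $d\ge2$, $0<t_0<T$ and $\eta>0$. Suppose that $b\in\mathcal D_2$ mimics $\rho$ on $[0,t_0]$. Then $b$ extends to a mimicking drift in $\mathcal D_2$ on $[0,t_2]$, for some $t_2\in(t_0,\min(T,t_0+\eta))$, with the following properties.

1. On $[t_0,t_2]$, the drift is a base field plus a gradient.
2. On every window starting at $t_2$, the function $m_{t_2}-\rho_{t_2}$ has a representation of $0$-size at most $\eta$ and of finite $2$-size.

*Proof.* **Step 1: the stirring maps.** Define the triangular Knothe map by

$$\Theta_i(x)=2\pi\int_0^{x_i}\rho_{t_0}(z\mid x_1,\dots,x_{i-1})\,dz.$$

It is a smooth diffeomorphism of $\mathbb T^d$ that sends $\rho_{t_0}$ to the uniform law, and $\Theta_1$ depends only on $x_1$. The function $w=(m_{t_0}/\rho_{t_0}-1)\circ\Theta^{-1}$ lies in $L^2(\Omega;C^2)$. It has zero expectation and zero spatial mean.

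Write $U=(U_1,U')$ and $S(U)=(U_1+\ell\sin U_2,U')$. For a smooth periodic $f:\mathbb T\to\mathbb R^{d-1}$, define

$$M(x,\vartheta)=\rho_{t_0}(x)\,(w\circ S)\big(\Theta(x)+(0,f(\vartheta))\big),$$

and let $\bar M(x)$ be its average over $\vartheta\in\mathbb T$. We choose $\ell$ and then $f$ so that $|\bar M|_0\le\eta/4$, as follows.

Let $w_\ell(U_1)$ be the average of $w\circ S$ over $U'$. Then $\|w_\ell\|_{C^1}\le\|w\|_{C^1}$. Also $w_\ell\to0$ uniformly as $\ell\to\infty$. Indeed, nonconstant Fourier modes with $k_1=0$ average to zero, modes with $k_1\ne0$ tend to zero by stationary phase, and $w$ is a uniform limit of finite sums of such modes. By (F), $|\rho_{t_0}\,w_\ell\circ\Theta_1|_0\to0$.

Now fix a large $\ell$, and let the law of $f(\vartheta)$ modulo $2\pi$ approach the uniform law on $\mathbb T^{d-1}$. For example, let $f$ rest for equal times at the points of a fine grid and move quickly between them. Then $\bar M$ converges pointwise to $\rho_{t_0}\,w_\ell\circ\Theta_1$, and $\|\bar M\|_{C^1}\le C_\ell\|w\|_{C^1}$. By (F), the convergence holds in $|\cdot|_0$. Fix $f$ accordingly.

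For a positive integer $\lambda$ and a function $Q$ on $\mathbb T^{d+1}$, write $Q^\lambda(x)=Q(x,\lambda x_1)$. Define $\Psi_\lambda$ by

$$\Psi_\lambda^{-1}(x)=\Theta^{-1}\circ S\big(\Theta(x)+(0,f(\lambda x_1))\big).$$

In the coordinates $U=\Theta(x)$, this is a composition of two shears. Scaling their amplitudes gives a smooth $\rho_{t_0}$-preserving isotopy from the identity to $\Psi_\lambda$. So $\Psi_\lambda$ is the time-one map of a smooth field $(u_r)_{r\in[0,1]}$ with $\operatorname{div}(\rho_{t_0}u_r)=0$. By construction,

$$(\Psi_\lambda)_\#m_{t_0}=\rho_{t_0}+M^\lambda.$$

**Step 2: a bound uniform in $\lambda$.** Using Littlewood–Paley blocks on $\mathbb T^{d+1}$, we claim that

$$|Q^\lambda|_0\le C|Q|_\sharp,\qquad|Q|_\sharp:=\sum_{l\ge-1}(l+2)\|\Delta_lQ\|. \tag{16}$$

The frequencies of $(\Delta_lQ)^\lambda$ are $k+p\lambda e_1$ with $|(k,p)|\le2^{l+1}$. If $2^{l+2}\le\lambda$, their moduli lie in $[0,2^{l+1}]\cup[\lambda/2,2^{l+2}\lambda]$. Otherwise they are at most $2^{2l+4}$. In both cases they meet $O(l+2)$ dyadic blocks, which proves (16).

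We have $|M|_\sharp<\infty$. Moreover, $M$ is centered and $\mathcal F_{t_0}$-measurable, so it can be approximated in $|\cdot|_\sharp$ by functions that are simple before $t_0$.

**Step 3: stirring with exact marginals.** Fix $\lambda$. On $[t_0,t_1]$, with $t_1=t_0+\delta$, take the base field

$$v_t=v^0_t+\frac1\delta\,\frac{\rho_{t_0}}{\rho_t}\,u_{(t-t_0)/\delta}.$$

The quantities $V_0$ and $V_2$ stay bounded as $\delta\to0$. By Lemma 10, $m_{t_0}-\rho_{t_0}$ has representations whose $2$-size tends to zero. For small $\delta$, Proposition 14 therefore gives a mimicking drift $v+\mathcal Ag$, with $\int|g|_0\to0$ and $\int|g|_2$ bounded.

Rescale the window to $[0,1]$. The drift converges to $u$ in $L^1([0,1];C^1)$, and the noise tends to zero uniformly. Hence $\Phi_{t_0,t_1}\to\Psi_\lambda$ uniformly, almost surely. The Fourier coefficients of $m_{t_1}$ then converge boundedly, and Lemma 8 bounds $|m_{t_1}|_2$. By (F), we may choose $\delta=\delta(\lambda)\le1/\lambda$ such that

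$$|m_{t_1}-\rho_{t_1}-M^\lambda|_0\le1/\lambda. \tag{17}$$

**Step 4: waiting with exact marginals.** Fix $\Lambda>0$, and define $t_2$ by $\sigma\lambda(t_2-t_1)^H=\Lambda$. All limits below are taken as $\lambda\to\infty$. The window $I=[t_1,t_2]$ then shrinks to $t_0$.

Let $M'=\sum_i\zeta_iQ_i$ be a simple approximation of $M$. By (16) and (17), the function $m_{t_1}-\rho_{t_1}-(M')^\lambda$ has $|\cdot|_0$ norm at most $C|M-M'|_\sharp+1/\lambda$. It is $\mathcal F_{t_1}$-measurable with finite $|\cdot|_2$ norm, so it represents itself. By (16), each $|Q_i^\lambda|_0$ is bounded in $\lambda$. Lemma 10 therefore represents $(M')^\lambda$ on $I$ with $0$-size tending to zero.

Since $|M-M'|_\sharp$ can be made arbitrarily small, $m_{t_1}-\rho_{t_1}$ has representations with $\eta_0\to0$ and $\eta_2<\infty$. Proposition 14 with $v=v^0$ extends the mimicking drift to $I$, and

$$\beta:=\int_I|b|_1\to0.$$

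We now describe $m_{t_2}$. By (16) and Step 1, there is a frequency truncation $P$ of $M-\bar M$ such that $|(M-P)^\lambda|_0\le\eta/2$ for all $\lambda$. It does not depend on $\Lambda$. Its finitely many Fourier coefficients are bounded random variables, because $\rho_{t_0}+M(\cdot,\vartheta)$ is a probability density for each $\vartheta$. Since $P$ has zero $\vartheta$-mean, for large $\lambda$ all frequencies of $P^\lambda$ satisfy

$$|k_1|\ge\lambda/2,\qquad|k|\le C_P\lambda.$$

Let $\Phi=\Phi_{t_1,t_2}$, and let $\theta$ be the flow of $b$ over $I$ without noise. The norms $|m_{t_1}|_0$ are bounded by (16) and (17). Thus (7) and (8) give

$$\sum_j\big\|\Delta_jm_{t_2}-(\Delta_jm_{t_1})\circ\Phi^{-1}\big\|\le C\beta\,|m_{t_1}|_0\to0.$$

Comparing the two backward flows gives

$$\sup_y\big|\Phi^{-1}(y)-\theta^{-1}(y)+W_{t_1,t_2}\big|\le C\beta\sup_{s\in I}|W_{s,t_2}|.$$

By (N2) and Kolmogorov's criterion, the right side has $L^2$ norm at most $C\beta\Lambda/\lambda=o(1/\lambda)$. Also $\|\Phi^{-1}-\mathrm{id}\|\to0$.

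Decompose $m_{t_1}$ into $\rho_{t_1}$, $P^\lambda$ and a remainder of $|\cdot|_0$ norm at most $\eta/2+1/\lambda$. Since $\rho$ is smooth in space and $\sum_j\sup|\nabla\Delta_jP^\lambda|\le C_P\lambda$, we obtain

$$\sum_j\Big\|\Delta_j(m_{t_2}-\rho_{t_2})-(\Delta_jP^\lambda)\big(\theta^{-1}(\cdot)-W_{t_1,t_2}\big)\Big\|\le\frac\eta2+o(1). \tag{18}$$

**Step 5: averaging out the oscillation.** Let $\varphi\ge0$ be a fixed nonzero bump function, rescaled to have support in $(t_1,t_2)$. With $Z_\varphi$ from (N3), put

$$\Xi=\frac{Z_\varphi}{2\|Z_\varphi\|_{L^2}}+\frac{\sqrt3}{2}\,\Xi',\qquad h(t)=\mathbb E[\Xi N_t],\qquad\tilde N=N-\Xi h.$$

Then $\Xi$ is independent of $\tilde N$. The function $h$ is parallel to $e_1$, vanishes on $[0,t_1]$ and is constant after $t_2$. By (N3), $|h(t_2)|\ge c|I|^H$. Define

$$n^*=\mathbb E\big[m_{t_2}-\rho_{t_2}\,\big|\,\tilde N\big].$$

This is a function of $\tilde N$ on $[0,t_2]$. It is therefore measurable with respect to $\mathcal F_{t_2}$ and $\Xi$, which generate an admissible $\sigma$-field for every window starting at $t_2$. The processes $N$ and $\tilde N$ have the same increments after $t_2$. By the tower property, $n^*$ represents $m_{t_2}-\rho_{t_2}$ on every such window. Also $|n^*|_2<\infty$.

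The polynomial $P^\lambda$ is $\tilde N$-measurable, and $\theta$ is deterministic. Conditioning on $\tilde N$ thus multiplies each mode of the second term in (18) by

$$\exp\big(-\tfrac12\sigma^2k_1^2|h(t_2)|^2\big)\le e^{-c\Lambda^2}.$$

Taking conditional expectations in (18) gives

$$|n^*|_0\le\eta/2+C_Pe^{-c\Lambda^2}+o(1).$$

Choose first $\Lambda$ and then $\lambda$ large. ∎

### B.7 Proof of Theorem 4

**Sufficiency.** Let $\rho$ be regular. Take $C_*$ from Proposition 14 with $\gamma=2$, and put $V=\int_0^T|v^0|_1$. Choose $\eta,\tau>0$ with

$$C_*e^{C_*V}(\eta+\sigma\tau^H)\le1.$$

Since $m_0=\rho_0$, Proposition 14 with $v=v^0$ gives a mimicking gradient drift up to time $\min(\tau,T)$. If $T$ has not been reached, apply Proposition 17. Its conclusion lets us apply Proposition 14 again, with $v=v^0$, for a further time $\tau$ or until $T$.

After at most $T/\tau$ applications of Proposition 17, we have a mimicking drift in $\mathcal D_2$ on $[0,T]$. It is a base field plus a gradient, so it is regular by Lemma 16. It is a gradient outside intervals of total length at most $\eta T/\tau$, and $\eta$ may be decreased with $\tau$ fixed.

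**Necessity.** Let $b$ be regular. Then $\rho_t=\mathbb E\,m_t$ is strictly positive, and Lemma 8 bounds $\sup_t|m_t|_\alpha$ for every $\alpha$. Differentiating $\Delta_jm_s(x-W_{s,t})$ in $s$ gives

$$\Delta_jm_t=\Delta_j\rho_0(\cdot-W_t)-\int_0^t\Delta_j\operatorname{div}(b_sm_s)(\cdot-W_{s,t})\,ds.$$

Take expectations and apply Lemma 11 with each point of the torus as origin. For $j\ge0$ this yields

$$\int_0^T\|\partial_t\Delta_j\rho_t\|\,dt\le C\|\Delta_j\rho_0\|+C\int_0^T\|\Delta_j\operatorname{div}(b_sm_s)\|\,ds.$$

The right side decays faster than every power of $2^{-j}$, and $\Delta_{-1}\rho_t$ is constant. Hence $\rho$ is regular. ∎

## Appendix C. Related work

**Mimicking and time reversal.** The theorems of Gyöngy [4] and Brunick and Shreve [5] concern Itô processes. Duffield [16] describes all Brownian SDEs with a given marginal flow. The closest result for fBM is that of Hu, Ramanan and Salkeld [8]. They transform the process into a semimartingale and reproduce its full law with a path-dependent drift. We match only the marginals, with a drift that has no path dependence. Darses and Saussereau [17] represent the time reversal of a drifted fBM for $H>\frac12$. Corollary 6 concerns the reversed marginals and holds for all $H$.

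**Fractional generative models and identifiability.** The question studied here comes from the augmented Markovian projection of Nobis et al. [7] and their obstacle to backward simulation. For the relation between fractional diffusion models and Brownian ones, see also Knochenhauer [18]. Part 1 of Theorem 5 is a fractional counterpart of the identifiability result in [12]. It is similar in spirit to the Runge–Gross theorem [19], in which a time-dependent density determines a quantum potential.

**Techniques.** The commutator estimates of Lemma 8 are standard [13]. Smoothing by conditional Gaussian increments is a basic tool of regularization by noise [20, 21]. Freezing coefficients along a deterministic trajectory follows the parametrix method of [22]. Our penalization resembles the quasi-neutral limit of plasma models [23]. That fast incompressible stirring helps noise destroy information is the idea behind relaxation enhancement [24]. Here it is applied to the density conditional on the noise, while the unconditional density is held exactly on its prescribed path.
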